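# Symmetric Embeddings of Lower Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ragnarsson and Van Loan embed a real order-$d$ tensor $\mathcal A$ linearly into a symmetric tensor of the same order, so that singular values become eigenvalues and singular vectors determine eigenvectors. We show that the order need not be kept. For every $m$ with $3\le m<d$ we give an explicit linear embedding of order $m$ with the same property. For $n\times\cdots\times n$ tensors and fixed $d$ its dimension is $\Theta(n^s)$, where $s=\lceil (d-2)/(m-2)\rceil$, except that $s=3$ when $d=2m-2$. This exponent is optimal among orthogonally equivariant embeddings, and order two is impossible for $n\ge2$. The embedded tensor may have further eigenvalues, but an explicit shift separates them from those of the order-$d$ embedding. At the cost of a much larger dimension, we also obtain a linear embedding of order three that preserves the spectral norm exactly.

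## 1. Introduction

The singular values of a real matrix $A$ can be read off from the symmetric matrix
$$
\mathbf{sym}(A)=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.
$$
This matrix is linear in $A$, and the rule that turns a pair of singular vectors into an eigenvector does not involve $A$.

Ragnarsson and Van Loan [11] carried both features over to tensors. Regard $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ as a multilinear form. Following Lim [7], a tuple $u=(u_1,\dots,u_d)$ of unit vectors is a *singular tuple* with *singular value* $\sigma\in\mathbb R$ if
$$
\mathcal A(u_1,\dots,u_{k-1},\,\cdot\,,u_{k+1},\dots,u_d)=\sigma u_k,\qquad k=1,\dots,d.
$$
The largest singular value is the *spectral norm* $\|\mathcal A\|$. A symmetric order-$d$ tensor $\mathcal C$ has the *eigenpair* $(\lambda,z)$ if $z$ is a real unit vector and $\mathcal Cz^{d-1}=\lambda z$ [10]. Put
$$
N=n_1+\cdots+n_d,\qquad c_d=\frac{d!}{d^{d/2}},\qquad z(u)=\frac1{\sqrt d}\,(u_1;\dots;u_d)\in\mathbb R^N,
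$$
and let $\mathbf{sym}(\mathcal A)$ be the symmetric tensor of the form $(z_1;\dots;z_d)\mapsto d!\,\mathcal A(z_1,\dots,z_d)$. The main theorem of [11], Theorem 4.7, says that
$$
u\text{ is a singular tuple with value }\sigma\ \Longrightarrow\ (c_d\sigma,z(u))\text{ is an eigenpair of }\mathbf{sym}(\mathcal A).\tag{1.1}
$$
It is stated there for $\sigma\neq0$, and the case $\sigma=0$ follows by linearity. Every eigenpair with a nonzero eigenvalue arises in this way [11, Corollary 4.6]. We isolate property (1.1).

**Definition 1.1.** An *embedding of order $m$ and dimension $K$* consists of a linear map $L$ from $\mathbb R^{n_1\times\cdots\times n_d}$ to the symmetric order-$m$ tensors on $\mathbb R^K$, a map $x$ from tuples of unit vectors to unit vectors in $\mathbb R^K$, and a constant $c>0$. We require that $(c\sigma,x(u))$ be an eigenpair of $L(\mathcal A)$ whenever $u$ is a singular tuple of $\mathcal A$ with value $\sigma$. The embedding is *equivariant* if
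$$x(Q_1u_1,\dots,Q_du_d)=\rho(Q_1,\dots,Q_d)\,x(u)$$
for a continuous orthogonal representation $\rho$ of $O(n_1)\times\cdots\times O(n_d)$.

Thus $\mathbf{sym}$ is an equivariant embedding of order $d$ and dimension $N$. In this paper we determine which lower orders are possible and what they cost. For $3\le m<d$ let
$$
s(d,m)=\begin{cases}3&\text{if }d=2m-2,\\ \left\lceil\dfrac{d-2}{m-2}\right\rceil&\text{otherwise.}\end{cases}\tag{1.2}
$$
In §2 and §3 we construct an equivariant embedding of order $m$ and dimension $\binom{N+s}{s}$, where $s=s(d,m)$ (Theorem 3.3). In §4 we prove a converse after a shift (Corollary 4.3). We then use it to build an order-3 embedding, with no shift but of much larger dimension, that preserves the spectral norm (Theorem 4.4). Lower bounds are given in §5. Order two is impossible once three modes have dimension at least two (Theorem 5.1). For $n\times\cdots\times n$ tensors with $n\geq5$, every equivariant embedding of order $m$ has dimension at least $\binom ns$ (Theorem 5.3).

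The embedding of [11] has since been used for other norms, still in order $d$ [1], and there are standard ways to raise an odd order by one [2]. The reductions to order three that we know from the literature concern the maximum value. Nesterov [9] passes from a sum of squares of quadratic forms to a cubic form; see also [5]. Harrow and Montanaro [4] use a product test to reduce multilinear optimization approximately to trilinear optimization. Replacing monomials by new variables is also standard [3], but it adds constraints, and an eigenvalue problem has no constraint except the sphere. Our task is to make every lifted singular tuple stationary without them.

A preview with $d=4$ and $m=3$ shows what is involved. Let $\mathcal C=\mathbf{sym}(\mathcal A)$ and introduce symmetric tensor variables $y_j$ that stand for $z^{\otimes j}$. The cubic $y_0\langle\mathcal C,y_2\otimes y_2\rangle$ has the right values. However, its gradient in $y_2$ is the matrix $2\mathcal Cz^2$, which need not be a multiple of $zz^T$ at an eigenvector. The remedy is
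$$
\Big\langle\mathcal C,\ \big(\tfrac56\,y_1\otimes y_1-y_0y_2+y_2\bullet_1y_2+\tfrac16\,y_3\bullet_2y_3\big)\otimes y_2+\tfrac43\big(y_0y_1-y_1\bullet_1y_2\big)\otimes y_3\Big\rangle,
$$
where $\bullet_c$ contracts $c$ pairs of indices. At $y_j=z^{\otimes j}$, all occurrences of $\mathcal Cz^2$ and $\mathcal Cz$ cancel from the gradient. If the four blocks have weights $\frac19,\frac59,\frac29,\frac19$ in the inner product, then every eigenpair of $\mathcal C$ lifts to an eigenpair of this cubic.

## 2. The Order-$m$ Embedding

We identify a symmetric order-$m$ tensor on a Euclidean space with its form $F$ of degree $m$. A unit vector $y$ is then an eigenvector with eigenvalue $\lambda$ exactly when
$$
DF(y)[h]=m\lambda\langle y,h\rangle\quad\text{for all }h,\tag{2.1}
$$
and in that case $\lambda=F(y)$. The spectral norm is $\|F\|=\max_{|y|=1}|F(y)|$. By (1.1) and its converse, $\|\mathbf{sym}(\mathcal A)\|=c_d\|\mathcal A\|$.

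Let $S^j$ be the space of symmetric order-$j$ tensors on $\mathbb R^N$, with the Frobenius inner product and norm $|\cdot|$. Write $z^j=z^{\otimes j}$. For $\mathcal C\in S^d$, the contraction $\mathcal Cz^{d-a}$ belongs to $S^a$, and $\mathcal C(z)=\mathcal Cz^d$.

In §§2–4 we assume that $d\ge4$, $m\ge3$, $s\ge2$, and
$$
\text{(a) } (m-2)s\ge d-1\qquad\text{or}\qquad\text{(b) } (m-2)s= d-2\ \text{ and }\ s\ge3.\tag{2.2}
$$
If $3\le m<d$, then $s=s(d,m)$ satisfies these assumptions.

### 2.1. The Lift

Define positive weights
$$
\nu_0=m-3+\frac1s,\qquad \nu_1=1+\frac2s,\qquad \nu_j=\frac2s\quad(1<j<s),\qquad \nu_s=\frac1s.
$$
Their sum is $m$, and $\nu_2+\cdots+\nu_s=2-3/s$. Give $Y=S^0\oplus S^1\oplus\cdots\oplus S^s$ the inner product
$$
\langle y,h\rangle=\frac1m\sum_{j=0}^s\nu_j\langle y_j,h_j\rangle .
$$
An orthonormal basis identifies $Y$ with $\mathbb R^K$, where $K=\binom{N+s}{s}$. The *lift* of a unit vector $z\in\mathbb R^N$ is the unit vector
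$$
y(z)=(1,z,z^2,\dots,z^s).
$$
The group $O(N)$ acts orthogonally on $Y$, and the lift is injective and equivariant.

### 2.2. Contractions

For each $r$ with $0\le r\le(m-2)s$, fix a product $P_r(y)=y_{j_1}\otimes\cdots\otimes y_{j_{m-2}}$ whose subscripts add up to $r$. Given $\mathcal C\in S^d$, put
$$
T_{a,b,c}(y)=\big\langle\mathcal C,\ (y_{a+c}\bullet_c y_{b+c})\otimes P_{d-a-b}(y)\big\rangle.
$$
This is defined for $a,b,c\ge0$ with $\max(a,b)+c\le s$ and $0\le d-a-b\le(m-2)s$. It is a form of degree $m$ on $Y$, it is linear in $\mathcal C$, and
$$
T_{a,b,c}(y(z))=\mathcal C(z)\qquad(|z|=1).\tag{2.3}
$$
Hence the following differences vanish at every lifted point:
$$
U_b=T_{b,1,0}-T_{b+1,0,0}\qquad(1\le b<\min(s,d-2)),
$$
$$
V_j=\tfrac12\,(T_{1,1,j-1}-T_{1,1,0})\qquad(2\le j\le s),
$$
$$
W=\begin{cases}T_{0,1,1}-T_{0,1,0}-V_2&\text{in case (a)},\\ T_{0,2,1}-T_{0,2,0}-\tfrac12(T_{2,2,1}-T_{2,2,0})&\text{in case (b)}.\end{cases}
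$$
Every term is defined because of (2.2).

### 2.3. The red(·) Operation

Let $b_1,\dots,b_{m-2}$ be the subscripts in $P_{d-2}$. Define
$$
\mathbf{red}(\mathcal C)=T_{1,1,0}+\sum_{i=1}^{m-2}\sum_{b=1}^{b_i-1}U_b+\sum_{j=2}^s\nu_jV_j-\Big(d-3+\frac1s\Big)W.\tag{2.4}
$$
The sum of the $U_b$ is modelled on the telescoping formula for the tangent projector of tensor trains [8]. It removes the unwanted parts of the gradient. The remaining terms distribute what is left among the blocks in the proportions $\nu_j$. For $d=4$ and $m=s=3$, formula (2.4) is the cubic displayed in §1.

A unit vector $y\in Y$ has $|y_j|^2\le ms$. Also, the absolute values of the coefficients of the $T$'s in (2.4) add up to less than $5d$. The Cauchy–Schwarz inequality therefore gives
$$
\|\mathbf{red}(\mathcal C)\|\le 5d\,(ms)^{m/2}\,|\mathcal C|.\tag{2.5}
$$

For $3\le m<d$ we take $s=s(d,m)$ and set
$$
\mathbf{sym}_m(\mathcal A)=\mathbf{red}(\mathbf{sym}(\mathcal A)),\qquad x(u)=y(z(u)).
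$$

## 3. Gradients and Stationary Values

### 3.1. The Gradient at a Lifted Point

Fix a unit vector $z$ and define linear functionals on $Y$ by
$$
\Lambda_{a,c}(h)=\langle\mathcal Cz^{d-a}\otimes z^c,\ h_{a+c}\rangle .
$$

**Lemma 3.1.** *At the point $y(z)$,*
$$
DT_{1,1,0}=2\Lambda_{1,0}+\sum_{i=1}^{m-2}\Lambda_{b_i,0},\qquad DU_b=\Lambda_{b,0}-\Lambda_{b+1,0}+\Lambda_{1,0}-\Lambda_{0,0},
$$
$$
DV_j=\Lambda_{1,j-1}-\Lambda_{1,0},\qquad DW=\Lambda_{0,1}-\Lambda_{0,0}.
$$

*Proof.* By the product rule and the symmetry of $\mathcal C$,
$$
DT_{a,b,c}=\Lambda_{a,c}+\Lambda_{b,c}+\sum_i\Lambda_{j_i,0},
$$
where the $j_i$ are the subscripts in $P_{d-a-b}$. The last sum depends only on $a+b$, so it cancels in each difference used to define $U_b$, $V_j$ and $W$. The stated formulas are what remains. ∎

**Theorem 3.2.** *Let $F=\mathbf{red}(\mathcal C)$, $|z|=1$, $\lambda=\mathcal C(z)$ and $g=\mathcal Cz^{d-1}-\lambda z$. Then $F(y(z))=\lambda$ and*
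$$
DF(y(z))[h]=m\lambda\langle y(z),h\rangle+\sum_{j=1}^s\mu_j\langle g\otimes z^{j-1},h_j\rangle,\tag{3.1}
$$
*where $\mu_1=d-2+3/s$ and $\mu_j=\nu_j$ for $j\ge2$.*

*Proof.* The value follows from (2.3). By Lemma 3.1,
$$
\Lambda_{b_i,0}+\sum_{b=1}^{b_i-1}DU_b=b_i\Lambda_{1,0}-(b_i-1)\Lambda_{0,0}.
$$
This also holds for $b_i\in\{0,1\}$, when the sum is empty. Since $\sum b_i=d-2$, the first two terms of (2.4) together have derivative $d\Lambda_{1,0}+(m-d)\Lambda_{0,0}$. Adding the other terms gives
$$
DF=\nu_0\Lambda_{0,0}-\Big(d-3+\frac1s\Big)\Lambda_{0,1}+\sum_{j=1}^s\mu_j\Lambda_{1,j-1}.
$$
Now substitute
$$
\Lambda_{0,j}(h)=\lambda\langle z^j,h_j\rangle,\qquad \Lambda_{1,j-1}(h)=\lambda\langle z^j,h_j\rangle+\langle g\otimes z^{j-1},h_j\rangle .
$$
Because $\mu_1-(d-3+1/s)=\nu_1$, the coefficient of $\lambda\langle z^j,h_j\rangle$ is $\nu_j$ for every $j$. This is (3.1). ∎

### 3.2. The Eigenvalues of $\mathbf{sym}_m(\mathcal A)$

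If $(\lambda,z)$ is an eigenpair of $\mathcal C$, then $g=0$. By (2.1) and (3.1), $(\lambda,y(z))$ is then an eigenpair of $\mathbf{red}(\mathcal C)$. This yields the main result.

**Theorem 3.3.** *Let $3\le m<d$ and $s=s(d,m)$. If $u$ is a singular tuple of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with value $\sigma$, then for all signs $\eta_k=\pm1$ the vector $x(\eta_1u_1,\dots,\eta_du_d)$ is an eigenvector of $\mathbf{sym}_m(\mathcal A)$ with eigenvalue*
$$
\eta_1\cdots\eta_d\,\frac{d!}{d^{d/2}}\,\sigma.
$$
*In particular, $\mathbf{sym}_m$ is an equivariant embedding of order $m$ and dimension $\binom{N+s}{s}$.*

*Proof.* The signed tuple is singular with value $\eta_1\cdots\eta_d\sigma$. Apply (1.1) and the preceding observation. Both $\mathbf{sym}$ and $\mathbf{red}$ are linear, and both $u\mapsto z(u)$ and $z\mapsto y(z)$ are equivariant. ∎

## 4. Shifts and the Spectral Norm

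The tensor $\mathbf{red}(\mathcal C)$ may have eigenvectors that are not lifted points. We separate them by a shift. The shift in the power method of Kolda and Mayo [6] is constant on the sphere. Ours is constant on the lifted points and smaller away from them and their negatives, so its role is like that of the product test in [4].

### 4.1. The Shift Tensor

Define an $O(N)$-invariant form of degree $m$ on $Y$ by
$$
E(y)=\frac{y_0^{\,m-3}}{s}\sum_{j=0}^{s-1}\langle y_{j+1},\,y_j\otimes y_1\rangle,
$$
and put $\kappa=2ms^2$. Clearly $E(y(z))=1$.

**Lemma 4.1.** *We have $\|E\|=1$. If $|y|=1$, $E(y)>0$ and $y_0^{m-3}\ge0$, then $y_1\ne0$, and $z=y_1/|y_1|$ satisfies*
$$
|y-y(z)|^2\le\kappa\log\frac1{E(y)}.
$$

*Proof.* Let $|y|=1$. If $y_1=0$ then $E(y)=0$, so assume $r=|y_1|>0$. Put
$$
R^2=\frac1{2s}\sum_{j=0}^{s-1}\big(|y_j|^2+|y_{j+1}|^2\big),\qquad \delta^2=\frac1{2s}\sum_{j=0}^{s-1}|y_{j+1}-y_j\otimes z|^2 .
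$$
Then $0\le\delta^2\le2R^2$ and $E(y)=y_0^{m-3}\,r\,(R^2-\delta^2)$. The weights were chosen so that
$$
(m-3)y_0^2+r^2+2R^2=m.
$$
Apply the inequality $a\le e^{a-1}=\exp\big(\frac12(a^2-1)-\frac12(a-1)^2\big)$ to the $m$ numbers $|y_0|,\dots,|y_0|,r,R,R$ and multiply. The result is
$$
|y_0|^{m-3}\,r\,R^2\le e^{-(r-1)^2/2}.
$$
Hence $|E(y)|\le1$.

Under the additional hypotheses write $E(y)=e^{-\tau}$. Then $e^{-\tau}\le e^{-(r-1)^2/2}(1-\delta^2/R^2)$, so $(r-1)^2\le2\tau$ and $\delta^2\le\tau R^2\le m\tau/2$. We have $|y_1-z|=|r-1|$, $|y_0-r|=|y_1-y_0z|$, and
$$
y_{j+1}-z^{j+1}=(y_{j+1}-y_j\otimes z)+(y_j-z^j)\otimes z .
$$
Consequently, for $0\le j\le s$,
$$
|y_j-z^j|\le|r-1|+\sum_{i=0}^{s-1}|y_{i+1}-y_i\otimes z|\le(\sqrt2+s\sqrt m)\sqrt\tau\le\sqrt{\kappa\tau}.
$$
The last step uses $s\sqrt m\ge2\sqrt3>2+\sqrt2$. Finally, $|y-y(z)|^2$ is a weighted average of the numbers $|y_j-z^j|^2$. ∎

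### 4.2. The Converse

On a great circle, a form $G$ of degree $m$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality [13], its $k$-th derivative in arc length is bounded by $m^k\|G\|$.

**Theorem 4.2.** *Let $F=\mathbf{red}(\mathcal C)$, let $B>0$ satisfy $B\ge\|F\|$, and let $\alpha\ge40\,m^9s^6B$. The eigenpairs of $\alpha E+F$ with eigenvalue at least $\alpha-B$ are exactly the pairs*
$$
(\alpha+\lambda,\ y(z)),\qquad(\lambda,z)\text{ an eigenpair of }\mathcal C,
$$
*together with $(\alpha+\lambda,-y(z))$ when $m$ is even.*

*Proof.* Each $y(z)$ maximizes $E$ on the sphere, so it is an eigenvector of $E$ with eigenvalue $1$. The listed pairs are therefore eigenpairs by Theorem 3.2, and $|\lambda|=|F(y(z))|\le B$.

Conversely, let $y$ be an eigenvector with eigenvalue at least $\alpha-B$. Then $E(y)\ge1-2B/\alpha\ge\frac12$. Replacing $y$ by $-y$ if necessary when $m$ is even, we may assume $y_0^{m-3}\geq0$. Take $z$ from Lemma 4.1 and $g$ from Theorem 3.2, and let $\theta$ be the angle between $y$ and $y(z)$. We must show that $\theta=0$ and $g=0$.

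We have $\theta\le\frac\pi2|y-y(z)|$ and $\log(1/E(y))\le2(1-E(y))$. Since $\alpha\ge5\kappa^3m^6B$, Lemma 4.1 gives
$$
\theta^2\le5\kappa\,(1-E(y))\le\frac{2}{\kappa^2m^6}.\tag{4.1}
$$

We next bound $g$. As $g\perp z$, there is a skew-symmetric matrix $\Omega$ of operator norm at most $1$ with $\langle g,\Omega z\rangle=|g|$. The action of $e^{t\Omega}$ on $Y$ has a skew-symmetric generator $\widehat\Omega$ of norm at most $s$. Thus the form $G(w)=DF(w)[\widehat\Omega w]$ has degree $m$ and $\|G\|\le msB$. Since $E$ is invariant and $y$ is an eigenvector of $\alpha E+F$, we have $G(y)=0$. On the other hand,
$$
G(y(z))=\frac{d}{dt}\,\mathcal C(e^{t\Omega}z)\Big|_{t=0}=d\,|g|.
$$
Bernstein's inequality now gives
$$
d\,|g|\le m^2sB\,\theta.\tag{4.2}
$$

Suppose that $\theta>0$. Let $\varphi(t)$ and $\psi(t)$ be the values of $E$ and $F$ on the great circle that leaves $y(z)$ at $t=0$ and reaches $y$ at $t=\theta$. We have $\varphi(0)=1$, $\varphi'(0)=0$ and $|\varphi'''|\le m^3$. The trapezoidal rule for $\int_0^\theta\varphi'$, together with (4.1), gives
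$$
\varphi'(\theta)\le-\frac{2(1-E(y))}{\theta}+\frac{m^3\theta^2}{6}\le-\Big(\frac25-\frac{\sqrt2}{6}\Big)\frac\theta\kappa\le-\frac{\theta}{7\kappa}.
$$
In (3.1) we have $0<\mu_j\le d\nu_j$ and $\sum_j\nu_j|h_j|\le m|h|$. Hence $|\psi'(0)|\le dm|g|$. By (4.2) and $|\psi''|\le m^2B$,
$$
|\psi'(\theta)|\le m^3sB\theta+m^2B\theta\le2m^3sB\theta .
$$
But $\alpha\varphi'(\theta)+\psi'(\theta)=0$, because $y$ is an eigenvector. This forces $\alpha\le14\kappa m^3sB=28m^4s^3B$, a contradiction. So $\theta=0$, and $g=0$ by (4.2). ∎

**Corollary 4.3.** *Let $3\le m<d$, $s=s(d,m)$ and $\mathcal A\neq0$. Put $B=5d(ms)^{m/2}\sqrt{d!}\,|\mathcal A|$, where $|\mathcal A|$ is the Frobenius norm, and let $\alpha\ge40m^9s^6B$. The eigenpairs of $\alpha E+\mathbf{sym}_m(\mathcal A)$ whose eigenvalue is at least $\alpha-B$ and different from $\alpha$ are exactly the pairs $(\alpha+c_d\sigma,x(u))$, where $u$ is a singular tuple with value $\sigma\ne0$. For even $m$ the eigenvector is taken up to sign. The largest eigenvalue is $\alpha+c_d\|\mathcal A\|$.*

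*Proof.* Use (2.5) with $|\mathbf{sym}(\mathcal A)|=\sqrt{d!}\,|\mathcal A|$. Then combine Theorem 4.2 with (1.1) and its converse. ∎

### 4.3. A Linear Isometry

The shift in Corollary 4.3 is not linear in $\mathcal A$. On a small patch of the sphere, however, a form is nearly constant, and its value at the center can serve as the shift. This restores linearity.

**Theorem 4.4.** *For $d\ge4$ and every format $n_1\times\cdots\times n_d$ there is an embedding $L$ of order three, with $c=1$, such that $\|L(\mathcal A)\|=\|\mathcal A\|$ for all $\mathcal A$. Thus every singular value of $\mathcal A$ is an eigenvalue of $L(\mathcal A)$, and the largest singular value is the largest eigenvalue.*

*Proof.* For $\mathcal C\in S^d$ and $\zeta\in\mathbb R^N$ put
$$
p(\zeta)=\Big(1+\frac d2-\frac d2|\zeta|^2\Big)\,\mathcal C(\zeta).
$$
On $0\le t\le1+2/d$, the function $(1+\frac d2-\frac d2t)\,t^{d/2}$ is nonnegative and has maximum $1$. Hence
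$$
|p(\zeta)|\le\|\mathcal C\|\qquad\text{if }|\zeta|^2\le1+2/d.\tag{4.3}
$$
If $(\lambda,z)$ is an eigenpair of $\mathcal C$, then $p(z)=\lambda$ and $\nabla p(z)=d\lambda z-d\lambda z=0$.

Let $e\in\mathbb R^N$ be a unit vector and let $\varepsilon>0$ satisfy $(1+\varepsilon)^2\le1+2/d$. For $v=(v_0,v')\in\mathbb R\times\mathbb R^N$ put
$$
\zeta_e(v)=|v|^2e+2\varepsilon v_0v'.
$$
This maps the unit sphere onto the closed ball of radius $\varepsilon$ about $e$. The form
$$
q_e(v)=\Big(\big(1+\tfrac d2\big)|v|^4-\tfrac d2|\zeta_e(v)|^2\Big)\,\mathcal C(\zeta_e(v))-\mathcal C(e)|v|^{2d+4}
$$
has degree $2d+4$ and equals $p(\zeta_e(v))-\mathcal C(e)$ on the unit sphere. Apply the construction of §2 in dimension $N+1$ and order $2d+4$, with $m=3$ and $s=2d+2$, and set
$$
f_e=\mathcal C(e)\,E+\mathbf{red}(q_e).
$$
This cubic form is linear in $\mathcal C$.

The coefficients of $q_e$ are linear in $\mathcal C$ and polynomial in $(e,\varepsilon)$, and they vanish when $\varepsilon=0$ and $|e|=1$. Put $M=40\cdot3^9s^6$. By compactness we can fix $\varepsilon$ so small that
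$$
\|\mathbf{red}(q_e)\|\le B:=\frac{\|\mathcal C\|}{2M}\qquad\text{for all }\mathcal C\text{ and all unit }e.
$$

We claim that $\|f_e\|\le\|\mathcal C\|$. If $|\mathcal C(e)|\le\|\mathcal C\|/2$, this follows from the triangle inequality. Otherwise, changing the sign of $\mathcal C$ if necessary, we have $\alpha:=\mathcal C(e)>MB>0$. The form $f_e$ is odd, so $\|f_e\|$ is its largest eigenvalue. By Theorem 4.2 this eigenvalue is $\alpha+q_e(v)=p(\zeta_e(v))$ for some unit vector $v$. The claim follows from (4.3).

Choose a finite $\varepsilon$-net of the unit sphere in $\mathbb R^N$. Give each of its points $e$ a separate block of variables $y^{(e)}$, and put $f=\sum_ef_e(y^{(e)})$. On the unit sphere,
$$
|f|\le\|\mathcal C\|\sum_e|y^{(e)}|^3\le\|\mathcal C\|.
$$
For each unit vector $z$ choose, independently of $\mathcal C$, a net point $e$ and a unit vector $v$ with $\zeta_e(v)=z$. If $(\lambda,z)$ is an eigenpair of $\mathcal C$, then $\nabla p(z)=0$, so $(\lambda-\mathcal C(e),v)$ is an eigenpair of $q_e$. Hence $(\lambda,y(v))$ is an eigenpair of $f_e$, and padding $y(v)$ with zeros gives an eigenpair of $f$. In particular $\|f\|=\|\mathcal C\|$. To finish, take $\mathcal C=c_d^{-1}\mathbf{sym}(\mathcal A)$ and $L(\mathcal A)=f$. ∎

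By duality, the unit ball of the order-$d$ nuclear norm is a linear image of $\operatorname{conv}\{y^{\otimes3}:|y|=1\}$ in a suitable finite dimension.

## 5. Order and Dimension

### 5.1. Arbitrary Embeddings

The second part of the next theorem is a count of tangent spaces in the manner of Terracini's lemma.

**Theorem 5.1.** *If at least three of the $n_k$ exceed one, then there is no embedding of order two. Every embedding of order $m$ and dimension $K$ satisfies*
$$
K^{m-1}\ge\frac{n_1\cdots n_d}{N-d+1}.
$$

*Proof.* Let $\mathcal T(u)$ be the span of the tensors obtained from $u_1\otimes\cdots\otimes u_d$ by replacing one factor with an arbitrary vector. It has dimension $N-d+1$. The tuple $u$ is singular with value $\sigma$ exactly when $\mathcal A-\sigma\,u_1\otimes\cdots\otimes u_d$ is orthogonal to $\mathcal T(u)$.

Suppose $u_k$ and $u_k'$ are linearly independent in three modes, and use them as the first two basis vectors in those modes. A nonzero coordinate of a tensor in $\mathcal T(u)$ has at least two of these three indices equal to $1$. For $\mathcal T(u')$, at least two equal $2$. So $\mathcal T(u)\cap\mathcal T(u')=0$, and some $\mathcal A$ has singular value $1$ at $u$ and $0$ at $u'$. If $m=2$, then $x(u)$ and $x(u')$ belong to distinct eigenvalues of a symmetric matrix, so they are orthogonal. There are infinitely many tuples that are pairwise in this position, and $\mathbb R^K$ has no infinite orthonormal set.

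For the inequality, choose $r\le K^{m-1}$ tuples $u^{(i)}$ such that the tensors $x(u^{(i)})^{\otimes(m-1)}$ span all the tensors $x(u)^{\otimes(m-1)}$. If $r(N-d+1)<n_1\cdots n_d$, then some $\mathcal A\ne0$ is orthogonal to every $\mathcal T(u^{(i)})$. Then $L(\mathcal A)x(u)^{m-1}=0$ for $u=u^{(i)}$, and hence for all $u$. This fails at a singular tuple with value $\|\mathcal A\|>0$. ∎

### 5.2. Equivariant Embeddings

Now let $n_1=\cdots=n_d=n\ge2$, and rescale $L$ so that $c=1$. For $\theta\in\mathbb R^d$ let $u_k(\theta)=(\cos\theta_k,\sin\theta_k,0,\dots,0)^T$, and write $x(\theta)=x(u(\theta))$. A hat denotes a Fourier coefficient, indexed by a frequency $\mathbf f\in\mathbb Z^d$.

**Lemma 5.2.** *Suppose that $x(\theta)$ is a trigonometric polynomial whose frequencies satisfy $|\mathbf f|_1\le t$. Then there are $\mathbb R^K$-valued trigonometric polynomials $J_1,\dots,J_d$ such that*
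$$
\hat x(\mathbf f)+i\sum_{k}\eta_k\hat J_k(\mathbf f)=0\qquad\text{if }\boldsymbol\eta\in\{\pm1\}^d\text{ and }|\mathbf f+\boldsymbol\eta|_1>(m-1)t,\tag{5.1}
$$
$$
m\,\langle J_k,\partial_kx\rangle=1\qquad(k=1,\dots,d).\tag{5.2}
$$

*Proof.* Consider tensors $\mathcal A$ supported on the leading $2\times\cdots\times2$ block, and put $a(\theta)=\mathcal A(u(\theta))$. The tuple $u(\theta)$ is singular exactly when $\nabla a(\theta)=0$. At each $\theta$, the numbers $a,\partial_1a,\dots,\partial_da$ are independent linear functionals of $\mathcal A$. The linear map $\mathcal A\mapsto L(\mathcal A)x^{m-1}-ax$ vanishes when $\nabla a=0$. So there are unique vectors $J_k(\theta)$ with
$$
L(\mathcal A)x^{m-1}=ax+\sum_k(\partial_ka)J_k.\tag{5.3}
$$
Extend this identity complex-linearly and take $a=e^{i\boldsymbol\eta\cdot\theta}$. The right side becomes $e^{i\boldsymbol\eta\cdot\theta}(x+i\sum_k\eta_kJ_k)$. The left side is a trigonometric polynomial whose frequencies have $1$-norm at most $(m-1)t$. Comparing two sign vectors that differ only in entry $k$ shows that $J_k$ is a trigonometric polynomial. The coefficient at $\mathbf f+\boldsymbol\eta$ gives (5.1).

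Let $\Phi=L(\mathcal A)x^m$ and $\beta_k=\langle J_k,x\rangle$. From (5.3) and $|x|=1$,
$$
\Phi=a+\sum_k\beta_k\,\partial_ka,\qquad \partial_l\Phi=m\sum_k(\partial_ka)\langle J_k,\partial_lx\rangle .
$$
Take $a=\prod_k\cos(\theta_k-\theta_k^0)$ and evaluate at $\theta^0$. The first formula gives $\partial_l\Phi=-\beta_l$, and the second gives $\partial_l\Phi=0$. Thus every $\beta_l$ vanishes identically, and $\Phi=a$ for all $\mathcal A$. The second formula now yields (5.2). ∎

**Theorem 5.3.** *Let $3\le m<d$, $n\ge5$ and $s=s(d,m)$. The least dimension $K$ of an equivariant order-$m$ embedding of order-$d$ tensors of format $n\times\cdots\times n$ satisfies*
$$
\binom ns\le K\le\binom{dn+s}{s}.
$$
*In particular, $K=\Theta(n^s)$ for fixed $d$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound we use standard facts about spherical harmonics [12]. The spaces $H_j$ of harmonics of degree $j$ on the unit sphere of $\mathbb R^n$ are absolutely irreducible, pairwise inequivalent $O(n)$-modules whose sum is dense in $L^2$. Their dimensions are nondecreasing in $j$. Also $\dim H_j\ge\binom nj$, since square-free monomials are harmonic.

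By equivariance, the coordinates of $x(u)$ span an invariant space of functions of dimension at most $K$. This space is a sum of spaces $H_{\mathbf j}=H_{j_1}\otimes\cdots\otimes H_{j_d}$. If one of them has $|\mathbf j|_1\ge s$, choose $\mathbf 0\le\mathbf j'\le\mathbf j$ with $|\mathbf j'|_1=s$. Then
$$
K\ge\prod_k\binom n{j'_k}\ge\binom ns,
$$
as required. So assume that $|\mathbf j|_1\le s-1$ for all of them. Then $x(\theta)$ is a trigonometric polynomial, and the largest $1$-norm $t$ of its frequencies is at most $s-1$.

Choose $\mathbf f$ with $|\mathbf f|_1=t$ and $\hat x(\mathbf f)\ne0$, and choose signs with $\eta_kf_k\ge0$. Then $|\mathbf f+\boldsymbol\eta|_1=t+d$, and reversing one sign lowers this by at most $2$. If $t+d-2>(m-1)t$, then (5.1) applies to all these sign vectors. Subtraction gives $\hat J_k(\mathbf f)=0$ for every $k$, and hence $\hat x(\mathbf f)=0$, which is false. Therefore
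$$
(m-2)\,t\ge d-2.
$$
By (1.2), this contradicts $t\le s-1$ unless $d=2m-2$, $s=3$ and $t=2$.

In that remaining case $(m-1)t=d$. So (5.1) applies to every $\mathbf f\ne\mathbf 0$ and all signs with $\eta_kf_k\ge0$. It gives $\hat J_k(\mathbf f)=0$ when $f_k=0$, and $\sum_k\eta_k\hat J_k(\mathbf f)=i\hat x(\mathbf f)$. If $|\mathbf f|_1\le2$, all nonzero entries of $\mathbf f$ have modulus $|\mathbf f|_\infty$, so
$$
\sum_kf_k\hat J_k(\mathbf f)=i\,|\mathbf f|_\infty\,\hat x(\mathbf f).
$$
Sum (5.2) over $k$ and average over $\theta$. Parseval's identity gives
$$
\frac dm=\sum_{\mathbf f}|\mathbf f|_\infty\,|\hat x(\mathbf f)|^2.\tag{5.4}
$$

Split $x$ into its components $x^{\mathbf j}$ in the mutually orthogonal isotypic subspaces of $\mathbb R^K$. The coordinates of $x^{\mathbf j}$ lie in $H_{\mathbf j}$. The numbers $|x^{\mathbf j}(u)|^2$ are independent of $u$ and add up to $1$. A component with all $j_k\le1$ contributes at most $|x^{\mathbf j}|^2$ to (5.4).

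Any other component has $j_k=2$ in one mode and degree zero in the others. By Schur's lemma it is a multiple of an isometric image of $u_ku_k^T-I/n$. This matrix has squared norm $1-1/n$. On the circle its nonconstant part is
$$
\frac12\begin{bmatrix}\cos2\theta_k&\sin2\theta_k\\ \sin2\theta_k&-\cos2\theta_k\end{bmatrix},
$$
which has squared norm $1/2$. Such a component therefore contributes $\frac n{n-1}|x^{\mathbf j}|^2$.

It follows that $d/m\le n/(n-1)\le5/4$. But $d/m=2-2/m\ge4/3$, a contradiction. ∎

## 6. Conclusions

The passage from singular values to eigenvalues does not depend on preserving the order of the tensor. Every order from three to $d$ can be used, and for $m<d$ formula (1.2) gives the exact exponent of the dimension for equivariant embeddings of $n\times\cdots\times n$ tensors. For example, when $d\ge5$, order three costs dimension $\Theta(n^{d-2})$, while order $\lceil(d+3)/2\rceil$ costs only $\Theta(n^2)$.

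Two questions remain. Without equivariance, Theorem 5.1 gives only the exponent $(d-1)/(m-1)$. Can an embedding that breaks the symmetry improve on (1.2)? Also, the isometry of Theorem 4.4 uses a net of the sphere, so its dimension is at least exponential in $N$. Is there such an isometry whose dimension is polynomial in $N$ for fixed $d$?

## References

1. A. S. Bandeira, S. Gopi, H. Jiang, K. Lucca, and T. Rothvoss, *A geometric perspective on the injective norm of sums of random tensors*, arXiv:2411.10633.
2. A. C. Doherty and S. Wehner, *Convergence of SDP hierarchies for polynomial optimization on the hypersphere*, arXiv:1210.5048.
3. B. González-Rodríguez and J. Naoum-Sawaya, *Degree reduction techniques for polynomial optimization problems*, arXiv:2402.06336.
4. A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin–Arthur games and tensor optimization*, J. ACM, 60 (2013); arXiv:1001.0017.
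5. C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013).
6. T. G. Kolda and J. R. Mayo, *Shifted power method for computing tensor eigenpairs*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1095–1124.
7. L.-H. Lim, *Singular values and eigenvalues of tensors: a variational approach*, Proc. IEEE CAMSAP, 2005, pp. 129–132.
8. C. Lubich, I. V. Oseledets, and B. Vandereycken, *Time integration of tensor trains*, SIAM J. Numer. Anal., 53 (2015), pp. 917–941.
9. Yu. Nesterov, *Random walk in a simplex and quadratic optimization over convex polytopes*, CORE Discussion Paper 2003/71.
10. L. Qi, *Eigenvalues of a real supersymmetric tensor*, J. Symbolic Comput., 40 (2005), pp. 1302–1324.
11. S. Ragnarsson and C. F. Van Loan, *Block tensors and symmetric embeddings*, Linear Algebra Appl., 438 (2013), pp. 853–874; arXiv:1010.0707.
12. N. Ja. Vilenkin, *Special Functions and the Theory of Group Representations*, American Mathematical Society, 1968.
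13. A. Zygmund, *Trigonometric Series*, Cambridge University Press, 1959.
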